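# Outage Laws for 2-D Systems with Energy Harvesting Constraints: When the Storage Capacity Is Two, Three, or More

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how often a sensor runs out of energy when its storage evolves along two directions, as in the model introduced by Chen and Wang for two-dimensional state estimation. The storage starts empty, and the harvests are i.i.d. nonnegative integers whose law is arbitrary apart from having mass $p\in(0,1)$ at zero. The outage probability at $(i,j)$ is governed by the capacity $M$. For $M=2$, a critical value of $p$ separates persistent outages from exponential decay in $n=\min\{i,j\}$. For $M=3$, the outage probability has the exact order $p^{7n}$. For finite $M\ge4$, its logarithm is $-\lambda\mathcal A+O(n^{5/3})$, where $\mathcal A$, of order $n^2$, is the area of an explicit polygon and $\lambda>0$ does not depend on $M$. These laws are then applied to the recursive filter of Chen and Wang, for linear plants with one undelayed channel. If $M\ge4$, every plant with bounded coefficients and a finite-memory observer can be estimated with bounded mean-square error on every sector around the diagonal, however unstable the plant and however rare the harvests. No smaller capacity has this property. For $M=3$ and a symmetric scalar plant with growth factor $\alpha>1$, the filter can attain bounded error on some sector if and only if $\alpha^4p^7<1$.

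**Index Terms**—Two-dimensional system, energy harvesting constraint, activated probability, storage capacity, area law, recursive filter.

## I. Introduction

Two-dimensional (2-D) systems describe signals that propagate along two independent directions, as in batch processes and images. Recursive filters for such systems have been developed under sensor failures, quantization and delays [1], [2]. When the sensor is powered by harvested energy, a measurement is lost whenever the storage is empty. The gains and the performance of the filter then depend on the probability of this event, called an outage.

In one dimension, the energy level is a Markov chain. For example, in [3], its distribution has been used to design fusion filters. In [4], the decay of the discharge probability with the battery size has been determined. In [5], the stability of feedback loops with harvesting sensors has been characterized. With a finite battery and a transmission attempt at every step, the outage probability stays bounded away from zero, since a fixed number of empty harvests drains the battery. Persistent losses in turn limit the instability that a filter can tolerate [6].

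Chen and Wang [1] have proposed a storage dynamics that itself evolves along both directions. The level at a site then depends on two correlated levels, and its distribution obeys no closed recursion. In [1, Lemma 2], a linear majorant is used instead. This appears to be the only estimate in the literature. For an initially empty storage, it gives no information on outages once the probability of an empty harvest reaches $1/2$ (see Remark 1).

Related recursions occur in probability theory. Without the capacity and the harvests, and with independent inputs, the update rule is that of Derrida and Retaux [7]. In [8], the monotone multi-level automata on the line that are stable under small noise have been characterized. In [9], sharp phase transitions have been proved for attractive probabilistic automata by the method of [10], and that argument is adapted below for capacity two. The idea that a point is untouched when a backward cone contains no nucleus goes back to Kolmogorov [11], and has been developed for sparsely seeded lattice growth in [12]. These works do not give the outage asymptotics at a fixed harvest law, where outages can be large deviations and the nuclei interact.

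Three questions therefore arise: 1) Do outages persist far from the boundary? 2) If not, at what exact rate do they disappear? 3) How much storage does the filter of [1] need for an unstable plant? *For an initially empty storage, the contributions are as follows: 1) A sharp phase transition is proved for capacity two. 2) The order $p^{7\min\{i,j\}}$ is established for capacity three. 3) An area law with an explicit shape is established for every larger finite capacity. 4) For linear plants with one undelayed channel and a finite-memory observer, four is shown to be the least capacity at which the filter can handle arbitrary instability on sectors around the diagonal.*

Section II formulates the problem. Section III derives the outage laws. Section IV applies them to the filter, and Section V concludes.

*Notations:* $\mathcal E$ is the expectation, $\|\xi\|=(\mathcal E|\xi|^2)^{1/2}$, and $a^+=\max\{a,0\}$. Put $e_1=(1,0)$, $e_2=(0,1)$ and $\mathbf e=(1,1)$. A site $u=(i,j)$ has *parents* $u-e_1,u-e_2$ and *children* $u+e_1,u+e_2$. It is *interior* if $i,j\ge1$, and $n=\min\{i,j\}$. A *diagonal* is a set on which $i-j$ is constant. An *$\ell$-block* is a translate of $\{1,\dots,\ell\}^2$. The letter $c$ denotes positive constants that do not depend on $(i,j)$.

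## II. Problem formulation

### A. System setup

Consider, at interior sites, the linear part of the system in [1] with one undelayed channel:

$$
\begin{aligned}
x(u)&=A_1(u-e_2)x(u-e_2)+A_2(u-e_1)x(u-e_1)+\omega(u),\\
\bar y(u)&=\chi(u)\big(C(u)x(u)+v(u)\big).
\end{aligned}\tag{1}
$$

Here $\omega$ collects the process noise, $v$ is the measurement noise, and $\chi(u)\in\{0,1\}$ indicates a transmission.

**Assumption 1:** The matrices $A_1,A_2,C$ are uniformly bounded. The noises and the boundary states have uniformly bounded second moments and are jointly independent of the harvests.

### B. Energy harvesting constraints

Let $M\ge1$ be a finite capacity, $\varpi(u)$ the stored energy, and $\varsigma(u)$ the harvest. A site *harvests* if $\varsigma(u)>0$. Define

$$
Y(u)=(\varpi(u)-1)^++\varsigma(u),\qquad S(u)=Y(u-e_1)+Y(u-e_2).
$$

The dynamics [1, (5)] is $\varpi(u)=\min\{S(u),M\}$, and $\chi(u)=\mathbf 1_{\{\varpi(u)>0\}}$. Equivalently, at interior sites,

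$$
Y(u)=f(S(u))+\varsigma(u),\qquad f(y)=\min\{(y-1)^+,M-1\}.\tag{2}
$$

**Assumption 2:** The harvests are i.i.d. nonnegative integers with $p=\mathrm{Prob}\{\varsigma=0\}\in(0,1)$, and $\varpi=0$ on both axes.

Assumption 2 is in force throughout. The outage probability and the activated probability at an interior site are

$$
q(u)=\mathrm{Prob}\{S(u)=0\},\qquad \varrho(u)=1-q(u)\ge1-p^2 .
$$

By (2), $Y$ is nondecreasing in the harvests, the boundary energies and $M$. Hence all upper bounds on $q$ below also hold for arbitrary boundary energies.

**Remark 1:** The majorant $\mathcal F_0$ of $q$ in [1, Lemma 2] equals 1 on the axes and satisfies $\mathcal F_0(u)\ge2p^2[\mathcal F_0(u-e_1)+\mathcal F_0(u-e_2)]$. It is therefore at least 1 everywhere when $p\ge1/2$.

### C. Filter structure

The filter of [1], with the exact activated probability and deterministic gains $K$, is

$$
\begin{aligned}
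\hat x_p(u)&=A_1(u-e_2)\hat x(u-e_2)+A_2(u-e_1)\hat x(u-e_1),\\
\hat x(u)&=\hat x_p(u)+K(u)\big[\bar y(u)-\varrho(u)C(u)\hat x_p(u)\big],
\end{aligned}\tag{3}
$$

with $\hat x=\mathcal Ex$ on the axes. Put $G=\varrho K$, $\tilde x=x-\hat x$ and $\tilde x_p=x-\hat x_p$. Then

$$
\tilde x=(I-GC)\tilde x_p-Gv-G\varrho^{-1}(\chi-\varrho)(Cx+v).\tag{4}
$$

The plant is *trackable* on a set $\Omega$ of interior sites if some gains make $\sup_\Omega\|\tilde x\|$ finite. The sets of interest are the *sectors* and the parabolic regions

$$
\mathcal S_\eta=\{|i-j|\le\eta n\},\qquad \mathcal P_\gamma=\{n\ge\gamma\sqrt{i+j}\},\qquad \eta,\gamma>0 .
$$

Each $\mathcal P_\gamma$ contains all but finitely many sites of each sector.

## III. The main results

This section concerns only (2), so it applies to every channel of the model in [1].

### A. Capacities one and two

Three known results are needed.

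**Lemma 1:**

(a) [13] Let $g$ be a $\{0,1\}$-valued function of finitely many independent variables with finite ranges. Suppose that a randomized algorithm determines $g$ and reads variable $y$ with probability $\delta_y$. Then $\mathrm{Var}(g)\le\sum_y\delta_yI_y$, where $I_y$ is the probability that resampling variable $y$ changes $g$.

(b) [10, Lemma 3.1] Let $\theta_m:[0,b]\to[0,1]$ be nondecreasing differentiable functions converging to $\theta$. Suppose that $\theta_m'\ge c\,m\theta_m/\sum_{r=0}^{m-1}\theta_r$ for all $m\ge1$. Then there is $p_c\in[0,b]$ such that $\theta_m(p)$ decays exponentially in $m$ for $p<p_c$, and $\theta(p)>0$ for $p>p_c$.

(c) [14] In oriented site percolation on $\mathbb Z^2$ with density above $3/4$, the origin starts an infinite open path with positive probability.

**Theorem 1:** If $M=1$, then $q=p^2$. Let $M=2$, and fix the conditional law of $\varsigma$ given $\varsigma>0$. There is $p_c\in[1/2,(3/4)^{1/4}]$ such that $q(i,j)\le c\exp(-n/c)$ if $p<p_c$, whereas $\inf q>0$ if $p>p_c$.

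*Proof:* For $M=1$ one has $Y=\varsigma$. Let $M=2$, and call a site *low* if $\varpi\le1$. Run the dynamics on the half-plane $i+j\ge0$ with the whole line $i+j=0$ low. Let $\theta_m$ be the probability that a given site on the line $i+j=m$ is low.

Restarting from a low line can only decrease the field. Hence $\theta_m$ decreases to a limit $\theta$, and in the quadrant

$$
\theta_{i+j}\le\mathrm{Prob}\{(i,j)\text{ is low}\}\le\theta_n .
$$

An outage means that both parents are low and neither harvests. These events are decreasing in the harvests, so Harris' inequality gives

$$
p^2\theta^2\le q(i,j)\le\theta_n.\tag{5}
$$

A low site has a low parent that does not harvest, so $\theta_m\le(2p)^m$. Conversely, a site is low if it has a low parent and neither parent harvests. Tile the plane by 2-blocks, and call a block open if none of its sites harvests. Along an infinite path of open blocks going left or down, join the upper right corners by straight segments. This gives a chain of successive parents, none of which has a harvesting parent. The chain meets the initial line, so its first site is low. By Lemma 1(c), $\theta>0$ when $p^4>3/4$.

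The remaining step follows [9], [10]. Replace $\varsigma$ by $\min\{\varsigma,2\}$, which does not change $\varpi$. Let $\nu>0$ be the conditional probability of its largest possible value given $\varsigma>0$. Let $g$ indicate that a given site on line $m$ is low. Since $g$ is monotone, resampling a harvest can change $g$ only if its two extreme values give different results. Differentiating the product measure therefore yields $\theta_m'\ge\nu\sum_yI_y$.

To determine $g$, choose $k$ uniformly from $\{1,\dots,m\}$ and restart with line $k$ low. Compute the restarted field line by line among the ancestors of the target. A site with no low parent is not low. Thus a harvest has to be read only if its site, or one of the two adjacent sites on its line, is low. If the target is not low in the restarted field, then $g=0$. Otherwise, read all harvests.

Given $k$, a harvest on line $\tau$ is read with probability at most $3\theta_{\tau-k}\mathbf 1_{\{\tau\ge k\}}+\theta_{m-k}$. Hence $\delta_y\le(4/m)\sum_{r<m}\theta_r$. Since $1-\theta_m\ge(1-p)^2$, Lemma 1(a) gives

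$$
\theta_m'\ge\frac{\nu(1-p)^2}{4}\,\frac{m\theta_m}{\sum_{r<m}\theta_r}.
$$

Lemma 1(b) with $b=0.99$, the monotonicity of $\theta$ in $p$, and (5) complete the proof. ∎

### B. Propagation of stored energy

From now on in this section, $M\ge3$. Put

$$
s=M-2,\qquad L=M-1,\qquad \Gamma=\{(a,b)\in\mathbb R_{\ge0}^2:\ a\le sb,\ b\le sa\}.
$$

A site is *charged* if $S\ge3$.

For a finite set $B$, let $Y_B,S_B$ solve (2) on all of $\mathbb Z^2$ with the harvests outside $B$ set to zero, and with $Y_B=0$ except on $B$ and its descendants. These fields increase with $B$. If $B$ consists of interior sites, then $Y_B\le Y$ on the quadrant.

**Lemma 2:**

(a) If $u$ is charged and both its coordinates are at least 2, then $u+\mathbf e$ is charged. For $S_B$, this holds at every site.

(b) If $M\ge4$, $u$ is interior and $Y(u)\ge3$, then $Y\ge L$ at all sites of $u+M\mathbf e+\Gamma$.

*Proof:* (a) Some parent has $Y\ge2$, say $u-e_2$. Then $Y(u+e_1-e_2)\ge1$ and $Y(u)\ge2$. It follows that $Y(u+e_1)\ge2$ and $Y(u+e_2)\ge1$.

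(b) If $Y(u)\ge m$ with $3\le m\le L$, both children have $Y\ge m-1$, so

$$
Y(u+\mathbf e)\ge\min\{2m-3,L\}.\tag{6}
$$

For $m=3$, one also has $Y\ge1$ at $u+2e_1$ and $u+2e_2$. Thus both children of $u+\mathbf e$ have $Y\ge3$, and $Y(u+2\mathbf e)\ge\min\{5,L\}$. Iterating (6) gives $Y(u+M\mathbf e)\ge L$.

Now let $Y(y)\ge L$ at an interior site $y$. Then $Y(y+ae_1)\ge L-a\ge1$ for $0\le a\le s$. Starting from (6) and using $f(L+1)=L$, one obtains $Y(y+(a,1))\ge L$ for $a=1,\dots,s$. The same holds for the steps $(1,a)$. Consecutive vectors in the list $(s,1),\dots,(1,1),\dots,(1,s)$ have determinant one. Their nonnegative integer combinations therefore exhaust $\Gamma\cap\mathbb Z^2$. ∎

Call $B$ *quiet* if $S_B\le2$ everywhere. This event involves only $f(0),f(1),f(2)$, so it does not depend on $M$. Let $Z_\ell$ be the probability that an $\ell$-block is quiet, and put

$$
\lambda_\ell=-\ell^{-2}\ln Z_\ell,\qquad \kappa=\ln(1/p).
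$$

The *enlargement* of an $\ell$-block is the $(\ell+2)$-block with the same lower left corner.

**Lemma 3:**

(a) If $B$ is not quiet, there is a site $u_B$ with $S_B(u_B)\ge3$ that has a harvesting parent in $B$.

(b) If a block $B$ is quiet, then $S_B$ vanishes outside its enlargement. If finitely many quiet blocks have disjoint enlargements, their union is quiet and its field is $\sum_BY_B$.

(c) The limit $\lambda=\lim_\ell\lambda_\ell$ exists, $0<\lambda\le\kappa$, and

$$
\lambda_\ell\le\lambda\le\lambda_\ell+4\kappa/\ell.\tag{7}
$$

*Proof:* (a) Take a site with $S_B\ge3$ and least coordinate sum. One of its parents has $Y_B\ge2$ and $S_B\le2$. As $f(2)=1$, that parent lies in $B$ and harvests.

(b) Let $B=\{1,\dots,\ell\}^2$. Outside $B$ one has $Y_B\le1$. If $i\ge\ell+2$, both parents of $(i,j)$ lie outside $B$, so $Y_B(i,j)>0$ forces $Y_B(i,j-1)>0$. Repeating this contradicts $Y_B(i,0)=0$. By symmetry, $Y_B$ is supported in $\{1,\dots,\ell+1\}^2$, which proves the first claim. For disjoint enlargements, at most one $S_B$ is nonzero at each site. Hence $\sum_BY_B$ solves (2) with the harvests of the union.

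(c) Subsets of quiet sets are quiet, so $p^{m^2}\le Z_m\le Z_\ell^{\lfloor m/\ell\rfloor^2}$. Thus $\lambda_m\to\sup_\ell\lambda_\ell\le\kappa$. By (b), $Z_{k(\ell+2)}\ge(Z_\ell\,p^{4\ell+4})^{k^2}$, which gives (7). Finally, harvests at $(1,2),(2,1),(2,2),(3,1)$ charge the site $(3,2)$. Hence $Z_3\le1-(1-p)^4$ and $\lambda>0$. ∎

The next lemma shields a target from all harvests outside a neighborhood of its backward cone. Fix an interior site $z=(i,j)$. For $u=z-(a,b)$ with $0\le a\le i$ and $0\le b\le j$, put

$$
t(u)=\max\{a-sb,\ b-sa\}-1,\qquad D=\{u:\ t(u)\le L\}.
$$

**Lemma 4:** Take a possibly empty family of blocks whose enlargements are disjoint, lie in $\{t\le-1\}$, and avoid $z$ and the axes. If these blocks are quiet and no other site of $D$ harvests, then $z$ is in outage.

*Proof:* Let $V=\sum_BY_B$. It is shown by induction on the coordinate sum that $Y\le t^++V$ on $D$. On the axes, $Y=0$. If $t(u)=L$, then $Y(u)\le L$ because $u$ does not harvest. At every other site of $D$, both parents have $t\le t(u)+1$ and lie in $D$.

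If $t(u)\le-1$, then $Y\le V$ at both parents, and Lemma 3(b) gives $Y(u)\le V(u)$.

If $0\le t(u)\le s$, then $u$ lies in no enlargement, so $V$ vanishes at both parents. By symmetry, let $t(u)=a-sb-1$. Then $a>b$, and

$$
t(u-e_2)=\max\{t(u)-s,\ b-sa\}\le0 .
$$

Hence $S(u)\le t(u)+1$ and $Y(u)\le t(u)$.

Both parents of $z$ have $t=0$ and $V=0$, so $S(z)=0$. ∎

### C. Capacity three

**Theorem 2:** Let $M=3$. There is a constant $c$, depending only on the harvest law, such that

$$
p^{7n+7}\le q(i,j)\le c\,p^{7n}\qquad\text{for all }i,j\ge1 .
$$

Moreover, along each fixed diagonal, $p^{-7n}q(i,j)$ converges to a positive limit.

*Proof:* For $s=1$, the set $D$ lies on the seven diagonals $|a-b|\le3$ and has at most $7(n+1)$ sites. Lemma 4 with no blocks gives the lower bound.

*Step 1: Charged diagonals.* In this proof, a site $(i',j')$ is labelled by its offset $d=(i'-j')-(i-j)$ and its time $\tau=i'+j'-|i-j|$. Then $d\equiv\tau\pmod 2$, the parents of $(d,\tau)$ are $(d\pm1,\tau-1)$, and the target is $(0,2n)$. Let $O$ be the event of an outage there.

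Fix $W$ with $Z_3^{\lfloor W/8\rfloor}\le p^{24}$, and put $\tau_0=W+4$. Sites with $|d|\le W$ and $\tau\ge\tau_0$ have both original coordinates at least 2. It suffices to treat $2n-2\ge\tau_0$.

Say that diagonal $d$, with $|d|\le W$, is *on* at time $\sigma$ if it contains a charged site with time in $[\tau_0,\sigma]$. By Lemma 2(a), all its sites with time at least $\sigma-1$ are then charged. Two facts follow, together with their mirror images.

(F1) *Let $d\ge3$ be on at time $\sigma$. If a site with time $\sigma$ and offset in $[d-3,d]$ harvests, then $d-1$ is on at time $\sigma+2$.*

Indeed, a harvest at offset $d$ or $d-2$ gives $S(d-1,\sigma+1)\ge2+1$. A harvest at offset $d-1$ or $d-3$ gives $S(d-2,\sigma+1)\ge1+1$. In that case $Y(d-2,\sigma+1)\ge1$, so $S(d-1,\sigma+2)\ge3$.

(F2) *On $O$, no diagonal with $|d|\le2$ is on at time $2n-2$.*

Otherwise, one of the values $Y(\pm1,2n-1)$ would be positive.

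*Step 2: Upper bound.* Let $r_\pm(\tau)$ be the least $d\in\{0,\dots,W-1\}$ such that $\pm d$ is on at time $\tau$, or $W$ if there is none. On $O$, these are nonincreasing functions from $\{\tau_0,\dots,2n-2\}$ to $\{3,\dots,W\}$.

Fix a deterministic pair of such functions, and split the time range into the at most $2W$ maximal intervals $J$ on which the pair is constant. If $(r_+,r_-)$ equals this pair, the harvests with time in $J$ satisfy one of the following conditions.

1) If $r_+,r_-<W$ on $J$, then (F1) excludes harvests at the offsets
$$[-r_-,-r_-+3]\cup[r_+-3,r_+]$$
during $J$, except at its last two times. There are seven such offsets when $r_+=r_-=3$, and eight otherwise. Each carries at least $(|J|-3)/2$ excluded sites.

2) If $r_+=W$ on $J$, then by Lemma 3(a) every 3-block lying with its children in $\{0\le d<W,\ \tau\in J\}$ is quiet. Any window of eight offsets and six times contains a 3-block with its children. Hence there are $\lfloor W/8\rfloor\lfloor|J|/6\rfloor$ disjoint such blocks. The case $r_-=W$ is symmetric.

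The condition for $J$ thus has probability at most $p^{7|J|/2-24}$ if the pair equals $(3,3)$ on $J$, and at most $p^{4|J|-24}$ otherwise. The conditions for different intervals involve disjoint sets of harvests and are independent.

Let $k$ be the number of times at which the pair differs from $(3,3)$. The fixed pair then has probability at most $c\,p^{7n+k/2}$. Each function is determined by the numbers $\#\{\tau:r_\pm(\tau)\ge d\}$ for $4\le d\le W$, all of which are at most $k$. Hence at most $(k+1)^{2W}$ pairs have a given $k$, and

$$
\mathrm{Prob}\{O,\ k\ge k_0\}\le c\,p^{7n}\sum_{m\ge k_0}(m+1)^{2W}p^{m/2}.\tag{8}
$$

The series converges, and $k_0=0$ gives the upper bound.

*Step 3: Convergence.* Fix $i-j$ and an odd time $\tau_1\ge\tau_0$, and let $2n-3\ge\tau_1$. Let $F$ be the event that both diagonals $\pm3$ are on at time $\tau_1$. By (8),

$$
\mathrm{Prob}(O\setminus F)\le\varepsilon(\tau_1)\,p^{7n},\qquad\text{where }\varepsilon(\tau_1)\to0\text{ as }\tau_1\to\infty .
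$$

On $O\cap F$, (F2) forces the values of $Y$ at the offsets $-3,-1,1,3$ to be $2,0,0,2$ at every odd time from $\tau_1$ to $2n-3$. Let $F'$ be the event that $F$ holds and this pattern occurs at time $\tau_1$. It does not depend on $n$.

One step after the pattern, the values at the offsets $-2,0,2$ are $1,0,1$ plus the harvests. On $F$, the pattern therefore recurs after two steps exactly when none of the next seven sites with $|d|\le3$ harvests. Likewise, the pattern at time $2n-3$ leads to $O$ exactly when none of the next five sites with $|d|\le2$ harvests. Thus

$$
\mathrm{Prob}(O\cap F)=\mathrm{Prob}(F')\,p^{7(2n-3-\tau_1)/2+5}.
$$

The upper and lower limits of $p^{-7n}q$ consequently differ by at most $\varepsilon(\tau_1)$. Let $\tau_1\to\infty$. The limit is positive by the lower bound. ∎

### D. Capacity four or more

Let $\mathcal A(i,j)$ be the area of $\Gamma\cap([0,i]\times[0,j])$, that is,

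$$
\mathcal A(i,j)=\begin{cases}ij-\dfrac{i^2+j^2}{2s},&\max\{i,j\}\le sn,\\[2mm] \dfrac{s-s^{-1}}{2}\,n^2,&\max\{i,j\}\ge sn.\end{cases}
$$

For $M\ge4$, one has $\mathcal A(i,j)\ge\mathcal A(n,n)\ge n^2/2$.

**Theorem 3:** Let $4\le M<\infty$, and let $\lambda$ be the constant of Lemma 3. Then, uniformly in $i,j\ge1$,

$$
\ln q(i,j)=-\lambda\,\mathcal A(i,j)+O(n^{5/3}).
$$

The implied constant depends only on $M$ and the harvest law.

*Proof:* Let $z=(i,j)$, $\ell=\lceil n^{1/3}\rceil$ and

$$
\Pi=z-\big(\Gamma\cap([0,i]\times[0,j])\big).
$$

This convex polygon has area $\mathcal A$ and perimeter $O(n)$, and its sites form the set $\{t\le-1\}$. The set $D$ lies within distance $M$ of $\Pi$, so $|D|=\mathcal A+O(n)$.

*Lower bound.* Tile the lattice by $(\ell+2)$-blocks, and keep those at distance at least 1 from the complement of $\Pi$. Their number $N$ satisfies $N(\ell+2)^2=\mathcal A+O(n\ell)$. Regard them as the enlargements of $\ell$-blocks. Lemma 4 gives $q(z)\ge Z_\ell^N\,p^{|D|-N\ell^2}$. By (7),

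$$
\ln q(z)\ge-\lambda\mathcal A-O(n\ell+n^2/\ell).
$$

*Upper bound.* Tile the lattice by $\ell$-blocks, and keep those at distance at least $2M+3$ from the complement of $\Pi$. Now $N\ell^2=\mathcal A+O(n\ell)$. Every child $u$ of a site in a kept block satisfies $u+M\mathbf e+e_1\in\Pi$, so

$$
z-e_1\in u+M\mathbf e+\Gamma.\tag{9}
$$

Suppose that two distinct kept blocks $B,B'$ are not quiet, and that the sites given by Lemma 3(a) lie on one diagonal. Say $u_{B'}=u_B+k\mathbf e$ with $k\ge0$. By Lemma 2(a), $S_B(u_{B'})\ge3$. The harvesting parent $y\in B'$ of $u_{B'}$ is not in $B$, so

$$
Y(y)\ge f(S_B(y))+1=Y_B(y)+1 .
$$

Therefore $S(u_{B'})\ge4$ and $Y(u_{B'})\ge3$. By Lemma 2(b) and (9), $Y(z-e_1)>0$, and $z$ is not in outage.

In an outage, the number of kept blocks that are not quiet is thus at most the number $m=O(n)$ of diagonals meeting $\Pi$. The blocks are independent, so $q(z)\le(N+1)^mZ_\ell^{N-m}$. By (7),

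$$
\ln q(z)\le-\lambda\mathcal A+O\big(n^2/\ell+n\ell^2+n\ln(n+1)\big).
$$

Both error terms are $O(n^{5/3})$. ∎

**Remark 2:** The harvest law enters the leading term only through $\lambda$, and the capacity only through $\mathcal A$. On the main diagonal,

$$
-\ln q(n,n)\sim\lambda\,\frac{M-3}{M-2}\,n^2 .
$$

Each $Z_\ell$ is found by a finite enumeration, so (7) computes $\lambda$ with a certified error. If every nonzero harvest is at least 3, then $\lambda=\ln(1/p)$.

**Remark 3:** For $M\ge3$, the Borel–Cantelli lemma shows that almost surely each sector contains only finitely many outages, even when $\mathcal E\varsigma$ is arbitrarily small. This is possible because (2) passes the whole remaining energy to both children, so energy is not conserved. The theorems quantify the effect of this modeling choice, which should be weighed before the model is applied to a physical battery.

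## IV. Performance analysis

The outage laws are now used to decide when the filter (3) can have bounded error. The analysis uses the exact error equation (4) and does not treat the indicators $\chi(u)$ as independent of one another.

### A. Boundedness for capacity four or more

**Assumption 3:** There are bounded matrices $G(u)$ and an integer $m$ such that the solution of

$$
\xi(u)=(I-G(u)C(u))\big[A_1(u-e_2)\xi(u-e_2)+A_2(u-e_1)\xi(u-e_1)\big]+\phi(u)\tag{10}
$$

at any site depends only on the inputs $\phi$ and the boundary values within distance $m$ of that site.

This says that the plant has a finite-memory (dead-beat) observer when no measurement is lost. It holds for arbitrary $A_1,A_2$ if $C$ has a bounded left inverse.

**Theorem 4:** Let $M\ge4$ and let Assumptions 1–3 hold. Take $K=G/\varrho$, and let $\tilde x^0$ be the error of the observer with gain $G$ and no outages. Then $\|\tilde x^0\|$ is bounded, and there is $\beta\ge1$ such that

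$$
\|\tilde x(i,j)-\tilde x^0(i,j)\|\le c\,\beta^{i+j}\exp(-\lambda n^2/5).
$$

In particular, the plant is trackable on $\mathcal P_\gamma$ for some $\gamma$, and hence on every sector.

*Proof:* The error $\tilde x^0$ solves (10) with input $(I-GC)\omega-Gv$, so it is bounded in mean square. By (4), $\tilde x-\tilde x^0$ solves (10) with zero boundary values and input

$$
\phi=-G\varrho^{-1}(\chi-\varrho)(Cx+v).
$$

Assumption 1 gives $\|x(i,j)\|\le c\beta^{i+j}$ for some $\beta\ge1$. Since $\chi$ is independent of $(x,v)$ and $\varrho\ge1-p^2$, it follows that $\|\phi(i,j)\|\le c\beta^{i+j}\sqrt{q(i,j)}$. Only boundedly many nearby inputs contribute, with bounded weights. Theorem 3 and $\mathcal A\ge n^2/2$ give the estimate. Its right-hand side is bounded on $\mathcal P_\gamma$ once $\lambda\gamma^2\ge5\ln\beta$. ∎

### B. Exact thresholds for a scalar plant

Consider the plant

$$
x(u)=\tfrac\alpha2\big(x(u-e_1)+x(u-e_2)\big)+\omega(u),\qquad C=1,\qquad\alpha>1,\tag{11}
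$$

with zero boundary states. The noises $\omega,v$ are independent standard Gaussian white noises, independent of the harvests. The second moment of the state is

$$
X(i,j)=\sum_{a=0}^{i-1}\sum_{b=0}^{j-1}H(a,b)^2,\qquad H(a,b)=\binom{a+b}{a}\Big(\frac\alpha2\Big)^{a+b}.\tag{12}
$$

**Lemma 5:** The plant (11) is trackable on $\Omega$ if $qX$ is bounded on $\Omega$. It is not trackable on $\Omega$ if there are sites $z_k$ such that, for every fixed $y\in\mathbb Z^2$, one has $z_k+y\in\Omega$ for large $k$ and $(qX)(z_k+y)\to\infty$.

*Proof:* For $G=1$, (4) gives $\|\tilde x\|^2=(qX+1)/\varrho$. This proves the first claim.

For the second, suppose that $\|\tilde x\|\le b$ on $\Omega$. On the event $\chi(u)=0$, (4) reads $\tilde x=(1-G)\tilde x_p+Gx$. If $u$ and its parents lie in $\Omega$, the independence of $\chi$ and $x$ yields

$$
|G(u)|\sqrt{q(u)X(u)}\le b+(1+|G(u)|)(\alpha b+1).
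$$

Hence $G(z_k+y)\to0$ for every fixed $y$.

Put $h_k(y)=\mathcal E\{\tilde x(z_k+y)\,\omega(z_k)\}$. It vanishes unless both coordinates of $y$ are nonnegative. The last two terms of (4) are uncorrelated with $\omega(z_k)$, so

$$
h_k(y)=\big(1-G(z_k+y)\big)\Big[\tfrac\alpha2\big(h_k(y-e_1)+h_k(y-e_2)\big)+\mathbf 1_{\{y=0\}}\Big].
$$

Thus $h_k(m,m)\to H(m,m)$ for every $m$. The Cauchy–Schwarz inequality gives $H(m,m)\le b$. This is impossible, because $H(m,m)\sim\alpha^{2m}/\sqrt{\pi m}$. ∎

**Theorem 5:** For the plant (11) and the filter (3), under Assumption 2, the following statements hold.

(a) If $M=1$, or if $M=2$ and $p>p_c$, the plant is trackable on no sector.

(b) If $M=3$, it is trackable on some sector if and only if $\alpha^4p^7<1$. This condition is also necessary when $M=2$.

(c) If $M\ge4$, it is trackable on every sector. If in addition $\alpha>2$, it is trackable on $\mathcal P_\gamma$ for $\gamma>\gamma_*$ and is not trackable there for $\gamma<\gamma_*$, where

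$$
\gamma_*^2=\frac{4\ln(\alpha/2)}{\lambda\,(s-s^{-1})},\qquad s=M-2 .
$$

*Proof:* (a) By Theorem 1, $\inf q>0$. Apply Lemma 5 with $z_k=(k,k)$.

(b) By (12), $X(i,j)\le ij\,\alpha^{2(i+j)}$. Theorem 2 then gives $qX\le c\,n^2(p^7\alpha^{4+2\eta})^n$ on $\mathcal S_\eta$. If $\alpha^4p^7<1$, this is bounded for small $\eta$.

Conversely, let $\alpha^4p^7\ge1$ and $\eta>0$. Take $z_k=(\lfloor(1+\delta)k\rfloor,k)$ with $0<\delta<\eta$. For fixed $y$, Stirling's formula gives

$$
\ln X(z_k+y)\ge2k\big[(2+\delta)\ln\alpha-O(\delta^2)\big]+o(k).
$$

For every $M\le3$, monotonicity in $M$ gives $q\ge p^{7n+7}$. Therefore

$$
\ln(qX)(z_k+y)\ge k\big[2\delta\ln\alpha-O(\delta^2)\big]+o(k).
$$

This tends to infinity for small $\delta$, and Lemma 5 applies.

(c) Theorem 4 with $G=1$ gives bounded error on some $\mathcal P_{\gamma_1}$, and one may take $\gamma_1>\gamma_*$. Outside this region, the binomial coefficients in (12) are at most $(i+j)^n=\exp(o(i+j))$. For $\alpha>2$, it follows that $\ln X=2(i+j)\ln(\alpha/2)+o(i+j)$ there. By Theorem 3, uniformly outside $\mathcal P_{\gamma_1}$,

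$$
\ln(qX)=\tfrac\lambda2(s-s^{-1})\big[\gamma_*^2(i+j)-n^2\big]+o(i+j).
$$

If $\gamma>\gamma_*$, the same gain $G=1$ thus gives bounded error on all of $\mathcal P_\gamma$. If $\gamma<\gamma_*$, choose $\gamma<\gamma'<\gamma_*$ and apply Lemma 5 with $z_k=(k,\lfloor\gamma'\sqrt k\rfloor)$. ∎

**Remark 4:** For every harvest law in Assumption 2, parts (a) and (b) provide a plant that satisfies Assumptions 1 and 3 but is trackable on no sector when $M\le3$. The capacity four in Theorem 4 is therefore optimal. The condition $\alpha^4p^7<1$ is a counterpart of the condition $a^2p<1$ for a scalar 1-D plant with pole $a$ and independent losses of probability $p$ [6]. The negative statements concern the structure (3) with arbitrary deterministic gains. They are not claimed for filters whose gains depend on the realized outages.

## V. Conclusion

The outage probability of the bidirectional storage dynamics of [1] has been analyzed for i.i.d. harvests and an initially empty storage. It is constant for capacity one, has a sharp phase transition for capacity two, has the order $p^{7\min\{i,j\}}$ for capacity three, and obeys an area law for larger finite capacities. For linear plants with one undelayed channel and a finite-memory observer, four is consequently the least capacity at which the filter of [1] can handle arbitrary instability on sectors. Questions left open include: 1) the behavior at $p=p_c$ for capacity two, 2) the true order of the correction to the area law, and 3) the thresholds for filters whose gains depend on the realized outages.

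## References

[1] Y. Chen and W. Wang, "Minimum-variance recursive state estimation for 2-D systems: When asynchronous multi-channel delays meet energy harvesting constraints," arXiv:2405.07443, 2024.

[2] F. Wang, Z. Wang, J. Liang, and C. Silvestre, "Recursive locally minimum-variance filtering for two-dimensional systems: When dynamic quantization effect meets random sensor failure," *Automatica*, vol. 148, art. 110762, 2023.

[3] B. Shen, Z. Wang, H. Tan, and H. Chen, "Robust fusion filtering over multisensor systems with energy harvesting constraints," *Automatica*, vol. 131, 2021.

[4] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[5] N. J. Watkins, K. Gatsis, C. Nowzari, and G. J. Pappas, "Stability of control systems with feedback from energy harvesting sensors," arXiv:1712.02847.

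[6] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Autom. Control*, vol. 49, pp. 1453–1464, 2004.

[7] B. Derrida and M. Retaux, "The depinning transition in presence of disorder: A toy model," *J. Stat. Phys.*, vol. 156, pp. 268–290, 2014.

[8] P. Gács and I. Törmä, "Stable multi-level monotonic eroders," arXiv:1809.09503.

[9] I. Hartarsky, "Bootstrap percolation, probabilistic cellular automata and sharpness," arXiv:2112.01778.

[10] H. Duminil-Copin, A. Raoufi, and V. Tassion, "Sharp phase transition for random-cluster and Potts models via decision trees," *Ann. of Math.*, vol. 189, pp. 75–99, 2019.

[11] A. N. Kolmogorov, "On the statistical theory of the crystallization of metals," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 1, pp. 355–359, 1937.

[12] J. Gravner and D. Griffeath, "First passage times for threshold growth dynamics on $\mathbb Z^2$," *Ann. Probab.*, vol. 24, pp. 1752–1778, 1996.

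[13] R. O'Donnell, M. Saks, O. Schramm, and R. A. Servedio, "Every decision tree has an influential variable," in *Proc. 46th IEEE Symp. Foundations of Computer Science*, 2005, pp. 31–39.

[14] T. M. Liggett, "Survival of discrete time growth models, with applications to oriented percolation," *Ann. Appl. Probab.*, vol. 5, pp. 613–636, 1995.
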